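# The Complexity of Marginal MAP with Independent Sum Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal MAP problem asks for the most probable state of some variables in a graphical model after the others have been summed out. Liu and Ihler gave it a variational form that is tractable on $A$-$B$ trees. The classical hard instances of small width have a long chain of sum nodes or a sum node with many states. We determine how far tractability extends when both features are absent, that is, when the sum nodes are pairwise non-adjacent and have boundedly many states. On graphs of pathwidth $w$, we solve marginal MAP in time $\exp(O(\log^{1+\lfloor w/2\rfloor}n))$. We prove that this is optimal for every $w\ge2$ under the Exponential Time Hypothesis, so every second unit of width costs one more logarithm in the exponent. For odd $w$, the lower bound holds even for binary restricted Boltzmann machines. We also show that the algorithm cannot be extended to treewidth: the problem is polynomial on forests, but NP-hard for binary restricted Boltzmann machines of treewidth two.

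## 1 Introduction

Graphical models support three common types of inference. Max-inference finds a most probable joint configuration, sum-inference computes marginals, and marginal MAP maximizes over a set $B$ of variables after summing over the remaining set $A$. The first two take polynomial time at bounded treewidth. Marginal MAP is harder, because summing out a node couples all of its neighbors.

Liu and Ihler (2013) expressed marginal MAP as a single variational problem. They showed that it is tractable on $A$-$B$ trees, the trees that can be eliminated from the leaves with all sum nodes removed first. They also gave optimality certificates for models in which only the sum part is a tree. This raises the question of how much larger the tractable class can be made when the sum part is simple.

We study the simplest sum part, one with no edges. It occurs in restricted Boltzmann machines (RBMs), where marginal MAP is used for prediction (Ping and Ihler, 2017), and in one of the two chessboard benchmarks of Liu and Ihler. The objective then has a closed form, yet variable elimination remains exponential in the degrees of the sum nodes.

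**Contributions.** We determine the complexity of this problem at every fixed pathwidth, up to a constant factor in the exponent, assuming the Exponential Time Hypothesis (ETH). The answer is an infinite hierarchy of quasi-polynomial running times. The lower bound repeatedly applies a "folding" reduction, which spends two units of width to gain one logarithm. The algorithm uses separators that lie under two long-lived variables, and so pays one logarithm for every two units of width. We also prove NP-hardness at treewidth two. All lower bounds concern exact or high-precision inference.

**Related Work.** Park and Darwiche (2004) proved hardness on polytrees. De Campos (2011) extended this to binary polytrees, naive Bayes models and hidden Markov models. These proofs use a long connected sum part or a sum node with unboundedly many states. De Campos also gave an approximation scheme for bounded treewidth and bounded cardinality. His algorithms and that of Mauá and de Campos (2012) propagate lists of undominated candidates, as ours does. Convex upper bounds were developed further by Ping et al. (2015). We know of no earlier classification by pathwidth.

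Our tools come from parametric shortest paths. With one parameter, there are at most $n^{O(\log n)}$ breakpoints (Gusfield, 1980), and Nikolova et al. (2006) used this for quasi-convex maximization over paths. Bounds for several parameters are due to Gajjar and Radhakrishnan (2019), Barth et al. (2022) and Chillara et al. (2026). The ternary recursion and running offset in Section 5.2 come from the $n^{\Omega(\log n)}$ examples of Carstensen (1983) and Mulmuley and Shah (2001). This line of work corresponds to a bounded number of sum nodes, and thus to the first level of our hierarchy. The higher levels arise from the interaction of many sum nodes. A separation of pathwidth from treewidth, for a coloring problem and in the parameterized sense, was given by Belmonte et al. (2022).

Section 2 gives background and Section 3 states the results. We present the algorithm in Section 4, the matching lower bound in Section 5, and the treewidth result in Section 6. Section 7 concludes.

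## 2 Background

### 2.1 Marginal MAP Problems

A pairwise model on a graph $G=(V,E)$ has potential $\theta(x)=\sum_i\theta_i(x_i)+\sum_{(ij)\in E}\theta_{ij}(x_i,x_j)$. For a partition of $V$ into sum nodes $A$ and max nodes $B$, let

$$Q(x_B)=\log\sum_{x_A}\exp\theta(x),\qquad \Phi_{AB}=\max_{x_B}Q(x_B).$$

Throughout, **no two sum nodes are adjacent, and each has at most $q$ states**, for a fixed $q\ge2$. Max nodes may have any number of states. A *binary RBM* is such a model in which all variables are binary and no two max nodes are adjacent.

An input consists of rational tables $\theta$ and a precision $b$ written in unary. Its total length is $n$. The task is to find $x_B$ with $Q(x_B)\ge\Phi_{AB}-2^{-b}$. This includes exact optimization when the factors $\exp\theta$ are given as positive rationals, since distinct values of $Q$ then differ by at least $2^{-\mathrm{poly}(n)}$.

### 2.2 The Dual Representation

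A sum node $a$ contributes $F_a(\phi_a)$ to $Q$. Here $\phi_a=\sum_j\theta_{aj}(\cdot,x_j)$ is its *field*, and

$$F_a(\phi)=\log\sum_{x_a}e^{\theta_a(x_a)+\phi(x_a)}=\max_{\tau_a}\big\{\langle\theta_a+\phi,\tau_a\rangle+H(\tau_a)\big\}.\tag{1}$$

The maximum is over distributions $\tau_a$, and $H$ is the entropy. In particular, $F_a$ is convex. Substituting (1) into $\Phi_{AB}$ gives the exact variational objective on which EM performs coordinate ascent (Liu and Ihler, 2013, Section 7).

### 2.3 Width and the Exponential Time Hypothesis

A tree decomposition arranges subsets of $V$, called bags, on a tree. Every edge lies in a bag, and the bags containing any given node form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one. The *pathwidth* is defined in the same way, with the tree required to be a path. For fixed $w$, a path decomposition of width $w$ can be found in polynomial time if one exists (Bodlaender and Kloks, 1996).

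We use one consequence of ETH: for some $c_0>0$, 3-colorability of $N$-vertex graphs cannot be decided in time $O(2^{c_0N})$ (Impagliazzo et al., 2001). Implicit constants below may depend on $q$ and the width.

## 3 A Complexity Hierarchy for Marginal MAP

In this section we state our main results, which Table 1 summarizes.

**Theorem 1.** *For every fixed $w\ge1$, marginal MAP on graphs of pathwidth at most $w$ can be solved in time $\exp(O(\log^{1+\lfloor w/2\rfloor}n))$.*

**Theorem 2.** *Assume ETH. For every $t\ge1$ there is $c>0$ such that marginal MAP cannot be solved in time $O(\exp(c\log^{t+1}n))$ on either of the following classes:*

*(i) models of pathwidth at most $2t$ whose max part is a chain and whose sum nodes are binary;*

*(ii) binary RBMs of pathwidth at most $2t+1$.*

**Theorem 3.** *Marginal MAP is solvable in polynomial time on forests, and is NP-hard on binary RBMs of treewidth two.*

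| Graph | Max- or sum-inference | Marginal MAP |
|---|---|---|
| Forest | polynomial | polynomial |
| Pathwidth 2 or 3 | polynomial | $\exp\Theta(\log^2n)$ |
| Pathwidth 4 or 5 | polynomial | $\exp\Theta(\log^3n)$ |
| Pathwidth $2t$ or $2t+1$ | polynomial | $\exp\Theta(\log^{t+1}n)$ |
| Treewidth 2 | polynomial | NP-hard |

*Table 1: Inference with independent sum nodes. The quasi-polynomial lower bounds assume ETH.*

**Remark 1.** Under ETH, the problem at any fixed pathwidth $w\ge2$ is neither polynomial nor NP-hard.

**Remark 2.** The lower bounds also apply to computing the value $\Phi_{AB}$ to within $2^{-b}$. They therefore limit every exact variational formulation, whatever polytope or entropy it uses. In class (i), the E-step has a closed form and the M-step is a MAP problem on a chain, so the whole cost lies in finding the global optimum.

## 4 An Algorithm for Bounded Pathwidth

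Fix a path decomposition of width at most $w$, and repeatedly delete bags contained in a neighboring bag. At most $n$ bags remain, and consecutive bags share at most $w$ nodes. We call the indices of the bags *positions*. The *span* of a node is the interval of positions whose bags contain it. Assign each pairwise potential, and each unary potential of a max node, to one position containing its variables.

### 4.1 Windows and Candidate Lists

A *window* $W$ is an interval of positions. A node is *inner* if its span is contained in $W$, and *outer* if its span meets $W$ without being contained in it. There are at most $2w$ outer nodes. The *load* of $W$ is the largest number of inner nodes shared by two consecutive bags of $W$. It is zero if $W$ has fewer than two positions.

A *configuration* $x$ of $W$ assigns values to its inner and outer max nodes. Let $\theta_B^W(x)$ be the sum of the potentials assigned to $W$ that involve only max nodes. Let $\phi_a^W(x)$ be the part of the field of $a$ assigned to $W$. Given a vector $\lambda_a$ for each outer sum node, define

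$$s_W(x;\lambda)=\theta_B^W(x)+\sum_{a\in A\text{ inner}}F_a(\phi_a^W(x))+\sum_{a\in A\text{ outer}}\langle\lambda_a,\phi_a^W(x)\rangle .$$

The parameter $\lambda$ has dimension at most $2wq$. For the window of all positions, $s_W=Q$.

**Definition 4.1.** A list of configurations of $W$ is *$\delta$-complete* if, for every $\lambda$ and every assignment to the outer max nodes, it contains an extension of that assignment whose score is within $\delta$ of the best extension.

**Lemma 4.** *Let $W'\subseteq W$ have a $\delta$-complete list. For every configuration $x$ of $W$ and every $\lambda$, one can change only the inner max nodes of $W'$ so that the restriction to $W'$ is in the list and $s_W$ decreases by at most $\delta$.*

*Proof.* Such a change affects only potentials assigned to $W'$. Each outer sum node $a$ of $W'$ contributes to $s_W$ a convex function of $\phi_a^{W'}$. Let $\lambda'_a$ be its gradient at $x$. By convexity, every permitted change $x'$ satisfies

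$$s_W(x';\lambda)-s_W(x;\lambda)\ \ge\ s_{W'}(x';\lambda')-s_{W'}(x;\lambda').$$

Some entry of the list makes the right side at least $-\delta$. ∎

### 4.2 Separators of Small Load

**Lemma 5.** *A window $W$ of load $u\ge1$ can be partitioned in polynomial time into consecutive windows $C_0,D_1,C_1,\dots,D_P,C_P$, with every $C_i$ nonempty, such that*

1. *every $D_i$ has load at most $u-1$;*
2. *every $C_i$ has load at most $\max(u-2,0)$;*
3. *the span of every inner node of $W$ lies in $C_{i-1}\cup D_i\cup C_i$ for some $i$.*

*Proof.* Write $W=[l,r]$. Let $\mathcal J$ consist of the spans of the inner nodes and all intervals $[j,j+1]\subseteq W$. Set $C_0=\{l\}$.

Suppose $C_{i-1}$ ends at $\beta<r$. Among the members of $\mathcal J$ that start at or before $\beta$, choose $J$ with the largest right end $\rho$. Then $\rho>\beta$. If $\rho=r$, set $C_i=\{r\}$. Otherwise, among the members that end after $\rho$, choose $J'$ with the smallest left end $\alpha$. Then $\beta<\alpha\le\rho$, and we set $C_i=[\alpha,\rho]$. In either case, $D_i$ consists of the positions between $C_{i-1}$ and $C_i$.

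If $D_i$ is nonempty, then $J$ has at least three positions, so it is the span of an inner node of $W$. This node is in every bag of $D_i$ and is outer for $D_i$, which proves (1). If $C_i$ has two or more positions, the same reasoning applies to both $J$ and $J'$. They are distinct, which proves (2). Finally, a span in $\mathcal J$ that starts before $C_i$ cannot end after $C_i$, which proves (3). ∎

### 4.3 Combining the Lists

We need an algorithmic form of the parametric path bounds cited in Section 1. Appendix A gives a proof for completeness.

**Lemma 6.** *Fix $d$. Consider a layered graph with $O(n)$ layers, at most $M$ vertices per layer, and $L$ edges, possibly parallel. Let the edge lengths be rational affine functions of $\lambda\in\mathbb R^d$ with $\mathrm{poly}(n)$ bits. In time $L^{O(1)}(nM)^{O(\log n)}$, one can list paths from the first layer to the last that include a longest path for every $\lambda$. If $M=1$, time $(nL)^{O(1)}$ suffices.*

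*Proof of Theorem 1.* We construct lists by induction on the load. Let $T_u$ bound the time, and hence the list size, for windows of load at most $u$. We treat separately each of the at most $n^{2w}$ assignments to the outer max nodes.

At load zero, every inner node belongs to a single position, so the positions can be optimized independently for each $\lambda$. Represent the configurations of each position by parallel edges. Lemma 6 with $M=1$ gives $T_0=n^{O(1)}$.

At load $u\ge1$, apply Lemma 5 and compute lists for the parts. Keep the entries consistent with the outer assignment. Form a layered graph whose $i$th layer is the list of $C_i$. Its edges are the triples of entries for $C_{i-1},D_i,C_i$ that agree on shared nodes. Since spans are intervals, each path defines a configuration of $W$.

By part (3) of Lemma 5, each term of $s_W$ can be charged to one value of $i$ and evaluated from the corresponding triple. Hence $s_W$ is a path length, with edge lengths affine in $\lambda$. Applying Lemma 4 to the parts in turn shows that restricting to these paths loses at most the sum of the errors of their lists. These replacements do not interfere, because an inner node of one part meets no other part.

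The graph has $M\le T_{\max(u-2,0)}$ and $L\le nT_{u-1}^3$. Lemma 6 gives

$$\log T_u=O\big(\log T_{u-1}+\log n\cdot\log T_{\max(u-2,0)}\big),$$

and so $\log T_u=O(\log^{1+\lceil u/2\rceil}n)$.

The window of all positions has load at most $w$ and no outer nodes. It needs only one ordinary longest path computation. The total time is therefore $T_{w-1}^{O(1)}$, and $\lceil(w-1)/2\rceil=\lfloor w/2\rfloor$.

To keep the lengths rational, round every value of $F_a$ to within $\delta_0$. The errors then satisfy $e_0\le2n\delta_0$ and $e_u\le ne_{u-1}+2n\delta_0$. It suffices to take $\delta_0=2^{-b}(3n)^{-w-1}$. ∎

## 5 Matching Lower Bounds

### 5.1 Sum Nodes as Squares

A *square objective* on finite variables has the form

$$\Psi(x)=\sum_jf_j(x_j)+\sum_{(jk)}f_{jk}(x_j,x_k)+\sum_a\gamma_aS_a(x)^2,\qquad S_a(x)=\sum_{j\in\partial a}g_{aj}(x_j),$$

with rational data and $\gamma_a\ge0$. Its graph has an edge for each table $f_{jk}$, and a node for each square $a$, adjacent to the variables in $\partial a$. The next lemma is the familiar weak-coupling expansion of a hidden unit.

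**Lemma 7.** *Distinguishing $\max\Psi=0$ from $\max\Psi\le-1$ reduces in polynomial time to marginal MAP on the same graph, with a binary sum node for each square.*

*Proof.* Let $U\ge1$ be an integer upper bound on $\sum_a\gamma_a^2S_a^4$, and let $\eta=1/U$. Take $x_a\in\{\pm1\}$, $\theta_a=0$ and $\theta_{aj}=\eta\sqrt{\gamma_a}\,x_ag_{aj}(x_j)$. On the max nodes, take the potentials $\eta^2f/2$. Since $|\log\cosh v-v^2/2|\le v^4/12$, we have

$$\big|\,2\eta^{-2}(Q-|A|\log2)-\Psi\,\big|\le1/6 .$$

Round the square roots to polynomially many bits, so that the bound is still at most $1/4$. If $\max\Psi=0$, every $x$ with $Q(x)\ge\Phi_{AB}-\eta^2/8$ has $\Psi(x)\ge-3/4$. Evaluating $\Psi(x)$ thus decides the question. A sufficiently precise value of $\Phi_{AB}$ does so too. ∎

A *penalty* for a condition is an expression $\Pi$ that is zero when the condition holds and at most $-1$ otherwise. To *impose* it on $\Psi$ is to add $\Lambda\Pi$, where $\Lambda$ exceeds twice an upper bound on $|\Psi|$. If the condition is satisfiable, the new maximum is the maximum of $\Psi$ subject to the condition. We obtain all such upper bounds from the triangle inequality, so they have polynomially many bits.

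### 5.2 Enforcing Agreement with One Square

Define words by

$$\mathsf T_0=\text{the empty word},\qquad \mathsf T_l=\mathsf T_{l-1}\;l^+\;\mathsf T_{l-1}\;l^-\;\mathsf T_{l-1}.$$

A letter $e=l^\pm$ has *level* $l$ and sign $\sigma_e=\pm1$. A *track* is a copy of $\mathsf T_m$, which has $3^m-1$ letters, with a digit $d_e\in\{0,\dots,R-1\}$ at every letter. The *height* $h_e$ is the sum of $\sigma_{e'}d_{e'}$ over the letters $e'$ preceding $e$ on its track. In a family of tracks, a level *agrees* if all its letters, on all tracks, carry the same digit.

**Lemma 8.** *For any family of tracks, the condition that every level agrees has a penalty of the form*

$$\gamma\Big(\sum_e\alpha_ed_e\Big)^2+\sum_e\big(\beta_ed_e^2+\beta'_eh_ed_e\big),\qquad\gamma>0 .$$

*The coefficients are computable in time polynomial in $\log R$ and the total number $N$ of letters.*

*Proof.* A letter $e$ of level $i$ is flanked by two copies of $\mathsf T_{i-1}$. For $l<i$, let $e'$ and $e''$ be the first occurrences of $l^+$ in the left and right copy, respectively. Set

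$$P_{e,l}=\sigma_e(h_{e''}d_{e''}-h_{e'}d_{e'}).$$

Suppose all levels below $i$ agree, and level $l$ has digit $y_l$. Then every copy of $\mathsf T_j$ with $j<i$ leaves the height unchanged. The first $l^+$ in $\mathsf T_{i-1}$ is preceded by exactly $\mathsf T_{l-1}$. Hence $h_{e'}=h_e$ and $h_{e''}=h_e+\sigma_ed_e$, so

$$P_{e,l}=d_ey_l.\tag{2}$$

Write $\mathbb E_i$ and $\mathrm{Var}_i$ for the mean and variance over the letters of level $i$. Put $\epsilon=1/(3N^3R)$ and $\omega_i=\epsilon^{2^i}$, and define

$$\Gamma=\Big(\sum_i\omega_i\mathbb E_i[d]\Big)^2-\sum_i\omega_i^2\,\mathbb E_i[d^2]-2\sum_{l<i}\omega_l\omega_i\,\mathbb E_i[P_{e,l}].$$

This has the required form. Expanding the square gives

$$\Gamma=-\sum_i\omega_i^2\,\mathrm{Var}_i(d)+2\sum_{l<i}\omega_l\omega_i\big(\mathbb E_l[d]\,\mathbb E_i[d]-\mathbb E_i[P_{e,l}]\big).\tag{3}$$

If all levels agree, then $\Gamma=0$ by (2).

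Otherwise, let $k$ be the first level that does not agree, so that $\mathrm{Var}_k(d)\ge N^{-2}$. By (2), the cross terms in (3) with $i\le k$ vanish. For $i>k$ we have $\omega_l\omega_i\le\epsilon^2\omega_k^2$, and the bracket is at most $3NR^2$ because $|h_e|\le NR$. Since $m\le N$,

$$\Gamma\le-\omega_k^2\big(N^{-2}-3N^3R^2\epsilon^2\big)\le-\frac{\omega_m^2}{2N^2}.$$

Thus $2N^2\Gamma/\omega_m^2$ is a penalty. Its coefficients have polynomially many bits because $2^m\le N$. ∎

### 5.3 Folding

To apply Lemma 8 repeatedly, we need a class of problems that the construction preserves.

**Definition 5.1.** An *array* has a finite variable $z_{ic}$ for each column $i$ and row $c$, together with

1. *relations* between $z_{ic}$ and $z_{i+1,c}$, which admit at least one joint solution;
2. rational *tables* on one or two variables of the same column;
3. *squares* $\gamma_a\big(\sum_{i\in I_a}\sum_cg_{aic}(z_{ic})\big)^2$, where $\gamma_a\ge0$ and $I_a$ is an interval of columns.

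Its *value* is the maximum of the sum of its tables and squares, subject to the relations. Its *depth* is the largest number of intervals $I_a$ containing one column.

**Lemma 9 (Folding).** *An array with $mD$ rows and depth $s$ can be transformed into an array with $D$ rows, the same value, and depth at most $s+2$. If it has only one column, the new depth is at most $s+1$. The time is polynomial in its size and $2^m$.*

*Proof.* Number each domain by integers in $\{0,\dots,K-1\}$, where $K$ is the largest domain size. Split column $i$ into vectors $y_{i1},\dots,y_{im}$ of $D$ consecutive rows each.

*Layout.* For each column $i$ and all $l\le l'$, create an *internal meeting* of $y_{il}$ with $y_{il'}$. For consecutive columns and each $l$, create a *crossing meeting* of $y_{il}$ with $y_{i+1,l}$. List first the internal meetings of column 1, then the crossing meetings of columns 1 and 2, then the internal meetings of column 2, and so on. In this order, the meetings occupy disjoint runs of new columns.

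A meeting of $y_{il}$ with $y_{i'l'}$ has two fresh tracks, *owned* by $i$ and $i'$ respectively. Each is written on consecutive new columns, one letter per column. Offset them so that the first $l^+$ of the first track and the first $l'^+$ of the second share a column. We call this column *marked*.

*Variables.* A letter $e$ of level $k$ on a track owned by $i$ carries two vectors. Its digit $d_e$ ranges over the domain of $y_{ik}$, and its height $h_e$ ranges over $\{-3^mK,\dots,3^mK\}^D$. The new variable in row $c$ of a column is the tuple of $c$th coordinates of the at most four vectors in that column.

The first height of a track must be zero, which is a restriction of domains. The height following $e$ must be $h_e+\sigma_ed_e$. This condition is coordinatewise, so it is a set of relations within rows.

*The old problem.* The old relations between $y_{il}$ and $y_{i+1,l}$ are also coordinatewise. Enforce them on the two digits in the marked column of their crossing meeting, by restricting domains. Move each old table that involves $y_{il}$ and $y_{il'}$, with $l<l'$, to the marked column of their internal meeting. Tables and terms $g_{aic}$ that involve only $y_{il}$ are evaluated on the first digit in the marked column of its meeting with itself.

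*Agreement.* The linear map $\iota(d)=\sum_{c=1}^DK^{c-1}d_c$ is injective on digits, and it maps vector heights to the heights of the encoded digits. For each old column $i$, apply Lemma 8 with $R=K^D$ to the encoded tracks owned by $i$. Impose the sum of these penalties.

Each term $\iota(d_e)^2$ or $\iota(h_e)\iota(d_e)$ expands into tables within one new column. Each penalty also contributes one square of the permitted form. The assignments that satisfy the new relations and make all penalties zero correspond exactly to the feasible assignments of the old array, with the same objective. So the value is unchanged.

*Depth.* The meetings with a track owned by $i$ are consecutive, and we take their columns as the interval of its new square. Every new column lies in at most two such intervals, or one if there was a single old column.

An old square with interval $[i,i']$ now extends from the first internal meeting of $i$ to the last internal meeting of $i'$. It covers an internal meeting of $j$, or a crossing meeting of $j$ and $j+1$, only if $j\in[i,i']$. Thus the old squares contribute at most $s$ to the depth.

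*Size.* The number of columns grows by a factor $O(m^23^m)$, and the new domains have size $O(9^mK^4)$. Together with Lemma 8, this gives the time bound. ∎

*Proof of Theorem 2(i).* Given a graph on $N$ vertices, let $m=\lceil N^{1/(t+1)}\rceil$. After adding isolated vertices, split the vertices into $m^t$ groups of size $m$. Form an array with one column and $m^t$ rows, whose variables are the 3-colorings of the groups. Its tables subtract one for each monochromatic edge. It has depth zero and size $2^{O(m)}$. Its value is zero if the graph is 3-colorable, and at most $-1$ otherwise.

Fold $t$ times. Since $t$ is fixed, the result has size $2^{O(m)}$. It has one row $z_1,\dots,z_p$ and depth at most $2t-1$. Replace its relations by pairwise penalties to obtain a square objective on a chain.

Let bag $j$ contain $z_j$, $z_{j+1}$ (if $j<p$) and the squares with $j\in I_a$. These bags form a path decomposition of width at most $2t$. Lemma 7 now gives a model in class (i) with $n\le2^{O(m)}$.

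An algorithm with running time $O(\exp(c\log^{t+1}n))$ would decide 3-colorability in time $2^{O(cN)+o(N)}$. For small enough $c$, this contradicts ETH. ∎

### 5.4 Binary Models

*Proof of Theorem 2(ii).* Start from the square objective on $z_1,\dots,z_p$ above. By duplicating states, assume that every domain is $\{0,\dots,K-1\}$ with $K\ge2$. Set $z_{p+1}=0$.

We represent the pair $(z_j,z_{j+1})$ by a block of bits $u_1,\dots,u_{K^2-1}$. A block is *valid* if it consists of ones followed by zeros. It then encodes the pair $(z,z')$ with $\sum_ru_r=z+Kz'$. By telescoping, every function of this pair equals an affine function of the bits on valid blocks. Rewrite $f_j$, $f_{j,j+1}$ and all $g_{aj}$ in this way, using block $j$.

It remains to enforce validity and consistency with one square per block. Let $\alpha=\sum_ru_r$ for block $j$. Suppose that block $j+1$ is valid, and let $\beta$ be its first entry, with $\beta=0$ if $j=p$. Put $c_r=\frac12(\lfloor(r-1)/K\rfloor+\lfloor r/K\rfloor)$ and

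$$\Pi_j=\Big[\alpha^2-\sum_r(2r-1)u_r\Big]+2\sum_r\Big[(\beta-c_r)u_r-\max(\beta-c_r,0)\Big].$$

Both parts are nonpositive integers. The first vanishes exactly when block $j$ is valid. The second vanishes exactly when $u_r=1$ for $r\le K\beta$ and $u_r=0$ for $r\ge K(\beta+1)$. Thus $\Pi_j$ is a penalty for the condition that block $j$ is valid and has second entry $\beta$.

Moreover, $\Pi_j$ is the sum of $(\alpha+\beta)^2$, an affine function of block $j$, and a function of $\beta$. Write both $\beta$ and this last function as affine functions of block $j+1$. This defines $\Pi_j$ on all assignments, using one square.

Impose $\Pi_1,\dots,\Pi_p$ in this order, so that each weight dominates everything added before it. The bit length of the weights grows additively at each step and stays polynomial. If some condition fails, let $j$ be the last one to fail. Then $\Pi_j\le-1$ and all later penalties vanish, so the assignment is not optimal. The maximum is therefore unchanged.

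The resulting objective is an affine function plus squares, so Lemma 7 gives a binary RBM. Take the blocks in order. For each bit of block $j$, form a bag containing that bit, the squares of $\Pi_{j-1}$ and $\Pi_j$, and the old squares with $j\in I_a$. This is a path decomposition with bags of size at most $2t+2$. ∎

## 6 NP-Hardness at Treewidth Two

In a path decomposition, each round of agreement tests adds to the width. In a tree decomposition, the rounds can be nested at constant width.

*Proof of Theorem 3.* For a forest, root each component and work upward. At a sum node, fix the value of its parent, if it has one. Its children are max nodes, whose subtrees contribute unary scores. The remaining problem is a star, so Theorem 1 with $w=1$ solves it in polynomial time. Edges between max nodes are handled by ordinary maximization. The errors add, so $O(\log n)$ extra bits of precision suffice.

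For hardness we reduce from Subset Sum, with integer weights $v_1,\dots,v_N$ and target $T$. Assume that $N$ is a power of two. For a dyadic interval $U$ of indices and $y\in\{0,1\}^U$, let

$$v(y)=\sum_{i\in U}v_iy_i,\qquad \iota(y)=\sum_{i\in U}2^{i-1}y_i<R:=2^N.$$

We construct a *register* for $U$ with any number $r\le4$ of *ports*. It consists of bits, internal squares, and a set of *valid* assignments. Each port is a tuple of its bits indexed by $U$. We maintain three properties.

**(R1)** In a valid assignment all ports show the same vector $y$, and every $y$ occurs.

**(R2)** There are expressions $\Pi$, $N^v$ and $N^\iota$, each an affine function plus a nonnegative combination of the internal squares. The first is a penalty for validity. On valid assignments, $N^g=-g(y)^2$ for $g\in\{v,\iota\}$.

**(R3)** Add to the graph a vertex $p_k$ adjacent to the bits of port $k$, for each $k$. The result is a union of graphs $H_1,\dots,H_r$ that pairwise share only one vertex $\nu$, the *center*. Each $H_k$ contains $\nu$ and $p_k$, and has treewidth at most two after the edge $\nu p_k$ is added.

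For $|U|=1$, use one bit $y$, which serves as the center and as every port. Take $\Pi=0$ and $N^g=-g(1)^2y$.

*Construction.* Otherwise, split $U$ into halves $U_1,U_2$. For each $k\le r$, take fresh registers $X_k$ and $Y_k$ for $U_1$, and $Z_k$ for $U_2$. Introduce squares $c_k^v,c_k^\iota$, and one square $\nu$ shared by all $k$. Each port of a subregister has a single reader:

| Register | Readers of its ports |
|---|---|
| $X_k$ | $\nu,\ p_k$ |
| $Y_k$ | $\nu,\ c_k^v,\ c_k^\iota$ |
| $Z_k$ | $\nu,\ p_k,\ c_k^v,\ c_k^\iota$ |

Thus the new port $k$ joins one port of $X_k$ with one port of $Z_k$. An assignment is valid if all subregisters are valid, all $X_k$ and $Y_k$ show one vector, and all $Z_k$ show one vector. This gives (R1).

*The expressions.* Write $g(Y_k)$ for $g$ evaluated on the appropriate port of $Y_k$, and similarly for the other registers. Let $c_k^g$ be the square $(g(Y_k)-g(Z_k))^2$, and set

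$$M_k^g=c_k^g+N^g(Y_k)+N^g(Z_k).$$

On valid subregisters, $M^g_k=-2g(Y_k)g(Z_k)$. We may therefore take $N^g=N^g(Y_1)+N^g(Z_1)+M_1^g$.

Let $\alpha$ denote the list of the $2r$ numbers $\iota(X_k),\iota(Y_k)$, and $\zeta$ the list of the $r$ numbers $\iota(Z_k)$. Write $\bar\alpha,\bar\zeta$ for their means. With $\kappa=256R^2$, let $\nu$ be the first square in

$$\Gamma=(\kappa\bar\alpha+\bar\zeta)^2+\frac{\kappa^2}{2r}\sum_k\big(N^\iota(X_k)+N^\iota(Y_k)\big)+\frac1r\sum_k\big(N^\iota(Z_k)+\kappa M_k^\iota\big).$$

On valid subregisters,

$$\Gamma=-\kappa^2\,\mathrm{Var}(\alpha)-\mathrm{Var}(\zeta)+2\kappa\Big(\bar\alpha\bar\zeta-\frac1r\sum_k\iota(Y_k)\iota(Z_k)\Big).$$

If the entries of $\alpha$ are not all equal, then $\Gamma\le-\kappa^2/64+2\kappa R^2\le-1$. If they are equal, then $\Gamma=-\mathrm{Var}(\zeta)$, which is zero when the $Z_k$ agree and at most $-1/16$ otherwise. Let $\Pi$ be $16\Gamma$ plus the penalties of the subregisters, each weighted by one plus an upper bound on $|16\Gamma|$. This gives (R2).

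*The graph.* Consider the graph on $\nu,p_k,c_k^v,c_k^\iota$ and the centers of $X_k,Y_k,Z_k$. Join each center to its readers, and add the edge $\nu p_k$. Eliminate $c_k^v$, $c_k^\iota$, and then the centers of $X_k$ and $Y_k$. Each has two neighbors when eliminated, and a triangle remains. So this graph has treewidth two.

We obtain $H_k$, with the edge $\nu p_k$ added, by replacing each edge between a center and a reader with the corresponding piece from (R3). Gluing graphs of treewidth at most two along an edge preserves this bound, as does deleting the edge afterward. This gives (R3).

*The reduction.* Take a register for all $N$ indices with one port $y$, and impose $\Pi$ on $N^v+2Tv(y)-T^2$. The maximum is $-\min_y(v(y)-T)^2$. It is zero for a yes-instance and at most $-1$ otherwise.

Each register has at most 12 subregisters, and the recursion has depth $\log_2N$. Each level adds polynomially many bits to the coefficients, so the construction takes polynomial time. By (R3) and Lemma 7, it yields a binary RBM of treewidth at most two. ∎

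## 7 Conclusion and Further Directions

We have determined the cost of marginal MAP with independent sum nodes at every fixed pathwidth. Under ETH, polynomial time ends at pathwidth one, and each further two units of width add one logarithm to the exponent. Bounded treewidth gives no comparable guarantee, since treewidth two is already NP-hard.

For binary RBMs of even pathwidth $2t\ge4$, our bounds leave the power of the logarithm between $t$ and $t+1$. Other open questions are how the constant in the exponent depends on $q$ and $w$, and which sum parts with large connected components still permit quasi-polynomial time.

## References

F. Barth, S. Funke, and C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In *ESA*, 2022.

R. Belmonte, E. J. Kim, M. Lampis, V. Mitsou, and Y. Otachi. Grundy distinguishes treewidth from pathwidth. *SIAM Journal on Discrete Mathematics*, 2022.

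H. L. Bodlaender and T. Kloks. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *Journal of Algorithms*, 1996.

P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

S. Chillara, K. Gajjar, and N. Raja. Shortest paths with linear edge weights. Preprint, 2026.

C. P. de Campos. New complexity results for MAP in Bayesian networks. In *IJCAI*, 2011. See also arXiv:1007.3884.

K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *FOCS*, 2019.

D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

Q. Liu and A. Ihler. Variational algorithms for marginal MAP. *Journal of Machine Learning Research*, 2013. arXiv:1302.6584.

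D. D. Mauá and C. P. de Campos. Anytime marginal MAP inference. In *ICML*, 2012.

K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 2001.

E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *ESA*, 2006.

J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, 2004.

W. Ping and A. Ihler. Belief propagation in conditional RBMs for structured prediction. In *AISTATS*, 2017.

W. Ping, Q. Liu, and A. Ihler. Decomposition bounds for marginal MAP. In *NIPS*, 2015.

## Appendix A. Proof of Lemma 6

A set of $h$ hyperplanes cuts an open polyhedron in $\mathbb R^d$ into at most $(h+1)^d$ open cells. For fixed $d$, these can be listed in polynomial time by inserting the hyperplanes one at a time and testing feasibility by linear programming. Two affine functions that differ by a constant can be compared directly and need no hyperplane.

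First cut $\mathbb R^d$ by the at most $L^2$ hyperplanes on which two edges have equal length. In each cell, select a longest edge between every pair of adjacent vertices. If $M=1$, this determines a longest path and we are done.

In general, we merge adjacent blocks of layers in $O(\log n)$ rounds, where adjacent blocks share their boundary layer. For each cell, block and pair of end vertices, we maintain a path that is longest throughout the cell, if a path exists. When two blocks are merged, each pair of end vertices has at most $M$ candidates, one for each vertex of the shared layer. Comparing all candidates in a round requires $O(nM^4)$ hyperplanes per cell. One last round compares the pairs of end vertices of the whole graph.

Each round multiplies the number of cells by $(nM)^{O(d)}$, so there are $L^{O(d)}(nM)^{O(d\log n)}$ cells in the end. All path lengths have $\mathrm{poly}(n)$ bits. By continuity, the path selected in a cell is also longest on its closure, and these closures cover $\mathbb R^d$. ∎
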